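# How Small a Departure from Convexity Can Be Detected in Nonparametric Models of Production?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kneip, Simar and Wilson (2016) test convexity of a production set by estimating the amount $\Delta$ by which data envelopment analysis (DEA) understates mean efficiency when convexity is imposed wrongly. This paper finds the smallest $\Delta$ that any test can detect, for every number $d$ of inputs plus outputs. The alternatives are freely disposable technologies with Lipschitz frontiers on a bounded window, and efficiency is measured along one input. The density is unknown, bounded away from zero and infinity, and Hölder continuous of known order $s\le1$. For $s\ge(d-1)/(6d-2)$, the minimax separation rate is $n^{-1/d}$ when the null contains all convex frontiers in the model. It is $n^{-2/(d+2)}$ for smooth frontiers that have constant returns to scale and are curved across rays, and $(\log n/n)^{2/(d+1)}$ for smooth, strongly convex frontiers. Thus constant returns, which speed up DEA, slow down the test. The exact order is also found for smaller $s$. For curved nulls, its exponent changes form infinitely often as $s\downarrow0$, and for merely bounded densities the rate is $n^{-1/d}\exp\{-(\nu+o(1))\sqrt{\log n}\}$ with an explicit $\nu$.

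**Keywords:** convexity, minimax, hypothesis test, efficiency, DEA, FDH.

## 1 Introduction

Two estimators dominate nonparametric work on efficiency. Data envelopment analysis (DEA), which goes back to Farrell (1957), assumes that the production set is convex. The free disposal hull (FDH) of Deprins et al. (1984) does not. With $n$ firms and $d$ inputs plus outputs, the error of FDH is of order $n^{-1/d}$ (Park et al., 2000), and that of DEA is of order $n^{-2/(d+1)}$ (Kneip et al., 1998). If convexity fails, however, DEA understates mean efficiency by an amount $\Delta$ that does not vanish as $n$ grows.

Kneip et al. (2016) test convexity by estimating $\Delta$. They compare bias-corrected FDH and DEA means from separate subsamples and derive a normal limit under the null. With their split of the sample, the standard error is of order $n^{-(d+1)/(4d)}$ for $d\le3$ and $n^{-(d+1)/(2d^2)}$ for $d>3$. In the latter case, no split brings it below $n^{-1/d}$. They study power by simulation. They also prove that the error of variable-returns DEA improves to $n^{-2/d}$ under constant returns to scale (CRS). It is natural to ask how far the test can be improved, and whether CRS helps here too.

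Earlier work does not appear to answer either question. Simar and Wilson (2020) combine many splits of the same test. For supports of distributions, Delicado et al. (2014) give consistent decision rules, and Aaron et al. (2017) give a consistent test that looks for empty balls with radius of order $(\log n/n)^{1/d}$. Berman et al. (2019) find the sample complexity of testing planar convexity with one-sided error, from uniform points labelled as inside or outside the set. Korostelev et al. (1995) give minimax rates for estimating monotone and convex frontiers, and Reiß and Wahl (2019) for testing a fully specified boundary. None of these papers bounds the detectable $\Delta$ from below.

This paper gives matching lower and upper bounds in the model of Section 2. Suppose that the null frontiers are smooth and curved in $r$ directions, and that the density is Hölder continuous of order $s\in(0,1]$. Then the smallest detectable $\Delta$ has exact order
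$$
n^{-\frac{2}{2d-r}}+\Big(\frac{\log n}{n}\Big)^{\frac2{d+1}}+n^{-\gamma(s)},\qquad \gamma(s)=\min_{j\ge1}\frac{(j+1)(1+js)}{1+j(d+2s)}. \tag{1.1}
$$
The first term comes from small protrusions of the production set that contain no observation but lift its whole convex hull. The second comes from protrusions that are observed but look like convex bulges. The third comes from dents that look like fluctuations of the density.

The analysis of the third term uses the method of polynomial approximation and moment matching (Lepski et al., 1999). For bounded densities it adapts the Chebyshev construction that Wu and Yang (2019) developed for the support size of a discrete distribution. Mixtures with matching low-order marginals are used for nuisance densities by Robins et al. (2009). A new difficulty here is that a dent has sharp edges, while a Hölder density has none. Lemma A.2 overcomes this by randomizing the depth of the dent.

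Section 2 sets out the model and Section 3 states the results. Section 4 describes tests that attain the bounds, and Section 5 concludes. All proofs are in the Appendix.

## 2 A Statistical Model

Consider $p$ inputs $x$ and $q$ outputs $y$, and put $d=p+q\ge2$ and $m=d-1$. Write a production plan as $z=(u,w)$, where $w=x^1$ and $u=(x^2,\ldots,x^p,y)$. Firms are observed in the window $\mathcal U\times[0,H]$, where $\mathcal U=[1,2]^m$. The part of the production set in this window is
$$
\mathcal D_g=\{(u,w)\mid u\in\mathcal U,\ g(u)\le w\le H\}.
$$
Throughout, $|A|$ denotes the volume of a set $A$.

**Assumption 2.1.** *The frontier $g$ belongs to the class $\mathcal G$ of $L$-Lipschitz functions $\mathcal U\to[1,H-1]$ that are nonincreasing in inputs and nondecreasing in outputs.*

**Assumption 2.2.** *The observations $(U_i,W_i)$, $i=1,\ldots,n$, are iid with a density $f$ that vanishes off $\mathcal D_g$ and satisfies $0<f_-\le f\le f_+$ on $\mathcal D_g$. If $s\in(0,1]$, then also $|f(z)-f(z')|\le B\|z-z'\|^s$ on $\mathcal D_g$. If $s=0$, no continuity is required.*

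Here $f_-<f_+$ and $B>0$. Let $\mathcal P_s$ denote the resulting set of distributions.

Efficiency is measured by $\theta(u,w)=g(u)/w$. This is the Farrell input measure if $p=1$, and otherwise it contracts the first input only. Let $\check g$ be the greatest convex minorant of $g$ on $\mathcal U$. Imposing convexity replaces $g$ by $\check g$, and so lowers mean efficiency by
$$
\Delta=E\left[\frac{g(U)-\check g(U)}{W}\right],\qquad \frac{f_-}{H}\|g-\check g\|_1\le\Delta\le f_+H\|g-\check g\|_1. \tag{2.1}
$$

The null hypotheses are indexed by curvature. Let $\mathcal G_0$ contain all convex members of $\mathcal G$. For differentiable $g$, put $D_g(v,u)=g(v)-g(u)-\nabla g(u)'(v-u)$. For $r=1,\ldots,d-1$, let $\mathcal G_r$ contain the differentiable $g\in\mathcal G_0$ such that
$$
D_g(v,u)\le\Lambda\|v-u\|^2,\qquad |\{u\in\mathcal U\mid D_g(v,u)\le t\}|\le\Lambda t^{r/2} \tag{2.2}
$$
for all $u,v\in\mathcal U$ and $t>0$. The second condition says that $g$ is curved in at least $r$ directions.

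A *reference frontier of type $r$* is a convex $C^2$ function $g_0>1$ on $\mathcal U$, with nonzero partial derivatives of the required signs, that takes one of three forms:

(a) $g_0$ is an affine function plus $\sum_{i\le r}(u^i)^2$, where $0\le r\le d-1$;

(b) $r=d-1$ and the Hessian is positive definite everywhere;

(c) $r=d-2$, $g_0$ is homogeneous of degree one, and the Hessian has rank $d-2$ everywhere.

Form (c) is the CRS case. Up to scaling, Cobb–Douglas technologies have form (b) under decreasing returns and form (c) under constant returns. Section A.1 shows that reference frontiers satisfy (2.2) when $\Lambda$ is large. The next assumption, needed only for the lower bounds, says that the constants of the model leave room around one such frontier.

**Assumption 2.3.** *There is a reference frontier $g_0$ of type $r$ with $\max g_0<H-1$, $\max\|\nabla g_0\|<L$ and $f_-<f_0:=1/|\mathcal D_{g_0}|<f_+$. If $r\ge1$, then (2.2) holds for $g_0$. If $r=d-1$, it holds throughout a $C^2$ neighborhood of $g_0$.*

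Fix $\alpha\in(0,1/2)$. The *separation radius* $\epsilon_n(r,s)$ is the infimum of all $\epsilon$ for which some test, possibly randomized, has two properties. It rejects with probability at most $\alpha$ under every member of $\mathcal P_s$ with $g\in\mathcal G_r$. It rejects with probability at least $1-\alpha$ under every member of $\mathcal P_s$ with $\Delta\ge\epsilon$.

Below, $c$ and $C$ are positive constants that depend only on $\alpha$, $g_0$ and the constants of the model. The notation $a_n\asymp b_n$ means that $c\le a_n/b_n\le C$ for large $n$.

## 3 Limits on Testing Convexity

### 3.1 Testing convexity when the density is smooth

Put $s_*=(d-1)/(6d-2)$, which is less than $1/6$. The first theorem covers Lipschitz densities in particular.

**Theorem 3.1.** *Under Assumptions 2.1–2.3 with $s_*\le s\le1$,*
$$
\epsilon_n(r,s)\asymp\begin{cases} n^{-2/(2d-r)} & \text{if } 0\le r\le d-2,\\ (\log n/n)^{2/(d+1)} & \text{if } r=d-1.\end{cases}
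$$
*The lower bound $cn^{-2/(2d-r)}$ holds even if the null consists only of the uniform distribution on $\mathcal D_{g_0}$, and the alternatives are uniform distributions with $C^2$ frontiers.*

The rate is therefore $n^{-1/d}$ for the full convex null and $n^{-2/(d+2)}$ at CRS frontiers of form (c). For large $d$, curvature nearly doubles the exponent. Table 1 compares these rates with the standard error in Kneip et al. (2016), whose application to banks has $d=8$.

**Table 1: Exponents $a$ in the order $n^{-a}$**

| $d$ | Standard error in Kneip et al. | All convex | CRS | Strongly convex (up to the logarithm) |
|---|---|---|---|---|
| 2 | 3/8 | 1/2 | 1/2 | 2/3 |
| 3 | 1/3 | 1/3 | 2/5 | 1/2 |
| 4 | 5/32 | 1/4 | 1/3 | 2/5 |
| 8 | 9/128 | 1/8 | 1/5 | 2/9 |

Moving from strong convexity to CRS raises the DEA exponent from $2/(d+1)$ to $2/d$, but lowers the testing exponent to $2/(d+2)$. In both cases the reciprocals of the two exponents sum to $d+1$. The reason is that about $t^{-r/2}$ well-placed points determine the convex hull to within $t$. Needing few points helps estimation. It also means that few unobserved protrusions suffice to move the hull.

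### 3.2 Testing convexity when the density is rough

Kneip et al. (2016) place no quantitative bound on the smoothness of $f$. The next theorem shows how much depends on such a bound. Write $\gamma_j(s)$ for the $j$th ratio in (1.1), and put
$$
R=\frac{\sqrt{f_+}+\sqrt{f_-}}{\sqrt{f_+}-\sqrt{f_-}},\qquad \nu=\frac2d\sqrt{(d-1)\log R}.
$$

**Theorem 3.2.** *Under Assumptions 2.1–2.3, the following hold.*

*(i) For $0<s\le1$ and $0\le r\le d-1$,*
$$
\epsilon_n(r,s)\asymp\rho_n(r,s):=n^{-2/(2d-r)}+(\log n/n)^{2/(d+1)}+n^{-\gamma(s)}.
$$

*(ii) For $s=0$, $\epsilon_n(0,0)\asymp n^{-1/d}$, and for every $r\ge1$,*
$$
\epsilon_n(r,0)=n^{-1/d}\exp\left\{-(\nu+o(1))\sqrt{\log n}\right\}. \tag{3.1}
$$

Cross-multiplying shows that $\gamma_{j+1}(s)<\gamma_j(s)$ if and only if $sj\{2+(j+1)(d+2s)\}<d-1$. Hence the minimizing index increases one step at a time, without bound, as $s\downarrow0$, and $\gamma(s)\to1/d$. For every $r\ge1$ the testing exponent therefore passes through infinitely many regimes. At $s=0$, curvature no longer improves on the FDH rate by any power of $n$.

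The same regimes appear for the full convex null if $\Delta$ is replaced by the distance to the nearest convex frontier, $\Delta^\circ=\inf\{\|g-k\|_1\mid k\text{ convex}\}$.

**Theorem 3.3.** *Under Assumptions 2.1–2.3 with $r=0$, the separation radius defined with $\Delta^\circ$ in place of $\Delta$ has exact order $n^{-\gamma(s)}$ for $0<s\le s_*$. For $s=0$ it is given by the right-hand side of (3.1).*

### 3.3 Bounding the error from imposing convexity

A test with null $\mathcal G_r$, $r\ge1$, may reject a convex frontier that is too flat. A researcher who does not know $r$ can instead report a confidence bound for $\Delta$.

**Corollary 3.1.** *Let $0<s\le1$. There is a statistic $\overline\Delta_n$ such that, for large $n$, $P(\Delta\le\overline\Delta_n)\ge1-\alpha$ throughout $\mathcal P_s$. For every $r$, it also satisfies $P(\overline\Delta_n\le C\rho_n(r,s))\ge1-\alpha$ whenever $g\in\mathcal G_r$. For any $r$ satisfying Assumption 2.3, no statistic with this coverage has the second property with a sufficiently small constant in place of $C$.*

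## 4 Rate-Optimal Tests

Form three disjoint subsamples whose sizes are independent Poisson variables with mean $n/4$. Apart from an event of vanishing probability, these are independent Poisson processes with intensity $(n/4)f$. Constant factors in $n$ do not affect the results, so $n/4$ is written as $n$ here and in the proofs of the upper bounds. The test has three steps, each using one subsample.

[1] *Compute a pilot frontier $k\in\mathcal G_r$.* If $r=0$, let $k$ be the supremum of all members of $\mathcal G_0$ that lie on or below every observation, and put $\tau=Cn^{-1/d}$. This is DEA with bounded slopes.

If $r\ge1$, divide $\mathcal U$ into cubes of side $h\sim C(\log n/n)^{1/(d+1)}$ and put $\tau=Ch^2$. Fix a finite $h^2$-net of $\mathcal G_r$ in the supremum norm. Let $k$ be its first element such that all observations satisfy $W\ge k(U)-h^2$ and each cube has an observation with $W\le k(U)+2h^2$. If there is none, take any element.

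[2] *Look for protrusions.* Reject if some observation has $W<k(U)-\tau$.

[3] *Look for dents.* Put $\bar k=k+\tau$ and $t_+=C(\log n/n)^{1/d}$. For each $t=t_+,t_+/2,\ldots,t_-$, divide $\mathcal U$ into $N_t\asymp t^{-m}$ equal cubes $Q$ of diameter at most $t/(2L)$. Let
$$
A_Q=\{u\in Q,\ 0\le w-\bar k(u)<t\},\qquad A_Q'=\{u\in Q,\ 5t\le w-\bar k(u)<6t\},
$$
and let $a_Q$ and $a'_Q$ be the averages of $f$ over these sets. Given a degree $j=j(t)\ge1$, and with $T_j$ the Chebyshev polynomial, define
$$
\begin{aligned}
F_t(a,a')&=\Big(\frac{a'-a}{f_-}\Big)^j, & \beta_t&=\Big(\frac{B(5t)^s}{f_-}\Big)^j &&\text{if } s>0,\\
F_t(a,a')&=T_j\Big(\frac{f_++f_--2a}{f_+-f_-}\Big)\Big/T_j\Big(\frac{f_++f_-}{f_+-f_-}\Big), & \beta_t&=2R^{-j} &&\text{if } s=0.
\end{aligned}
$$
Estimate $F_t(a_Q,a'_Q)$ without bias by expanding it and replacing $a_Q^i$ by $Z(Z-1)\cdots(Z-i+1)/(n|A_Q|)^i$, where $Z$ is the count in $A_Q$, and likewise for $a_Q'$. Let $S_t$ be the average of these estimates over $Q$, and put
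$$
S=\sum_t tS_t,\qquad \sigma_t=(Cj)^{j/2}t^{m/2}\min(1,nt^d)^{-j/2},\qquad E_n=\sum_t t(\beta_t+\sigma_t).
$$
Reject if $S>(1+3\alpha^{-1/2})E_n$, or if some $A_Q$ at scale $t_+$ contains no observation. The scale $t_-$ and the degrees are specified in the proof of Lemma A.5.

## 5 Summary and Conclusions

The detectable departure from convexity depends on the curvature of the null frontier and on the smoothness of the density. With a smooth density and a curved null, tests exist that improve on the FDH rate by a power of $n$. Without either one, no such improvement is possible. At a CRS frontier, failure to reject cannot exclude an error in mean efficiency of order $n^{-2/(d+2)}$, which is larger than the sampling error of DEA.

The results concern rates. The tests use the constants of the model and have not been calibrated for finite samples. The alternatives have bounded slopes but no uniform bound on their second derivatives. Imposing such a bound would define a different problem.

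## Appendix A: Technical Details

### A.1: Preliminaries

*Curvature.* The first part of (2.2) holds for any $C^2$ function when $\Lambda$ is large. For forms (a) and (b), $D_{g_0}(v,u)\ge c\sum_{i\le r}(u^i-v^i)^2$, which gives the second part. When $r=d-1$, this persists under $C^2$-small perturbations.

For form (c), the Hessian at $\tilde u$ has kernel $\mathbb R\tilde u$ and is at least $c$ on the orthogonal complement. If $\tilde u$ lies between $u$ and $v$, the component of $v-u$ orthogonal to $\tilde u$ has length $\|v\|\operatorname{dist}(u,\mathbb Rv)/\|\tilde u\|$. Hence $D_{g_0}(v,u)\ge c\operatorname{dist}(u,\mathbb Rv)^2$, which gives (2.2) with $r=d-2$.

*Exponents.* For $s>0$, the inequality $\gamma_j(s)\le2/(d+1)$ is a rearrangement of
$$
js\{(j+1)(d+1)-4\}\le(j-1)(d-1). \tag{A.1}
$$
This fails for $j=1$ and reads $s\le s_*$ for $j=2$. For $j\ge3$, the term in braces is at least $(j+1)d$ and $j(j+1)\ge6(j-1)$, so (A.1) forces $s<s_*$. Thus $\gamma(s)\ge2/(d+1)$ for $s\ge s_*$, and $\gamma(s)\le2/(d+1)$ for $s\le s_*$. Since the term in braces exceeds $(j-1)(d+1)$, (A.1) also implies
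$$
js<(d-1)/(d+1). \tag{A.2}
$$

**Lemma A.1.** *Let $\Pi_0,\Pi_1$ be distributions of pairs $(g,\tilde f)$, depending on $n$. Suppose that $\int\tilde f\to1$ uniformly, and that $\tilde f/\int\tilde f$ is the density of a member of $\mathcal P_s$ with frontier $g$. Suppose that $g\in\mathcal G_r$ under $\Pi_0$ and that $\Pi_1(\|g-\check g\|_1\ge\zeta_n)\to1$. Let $M_0,M_1$ be the corresponding mixtures of Poisson processes with intensity $2n\tilde f$. If their total variation distance satisfies $\limsup\mathrm{TV}(M_0,M_1)<1-2\alpha$, then $\epsilon_n(r,s)\ge c\zeta_n$ for large $n$. The analogous statement holds for $\Delta^\circ$.*

*Proof.* With probability tending to one, the process has at least $n$ points, and $n$ of them chosen at random form an iid sample. By (2.1), a test with separation $(f_-/H)\zeta_n$ would have rejection probabilities under $M_0$ and $M_1$ that differ by at least $1-2\alpha-o(1)$. ∎

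The mixtures below are products over cubes, so $\mathrm{TV}^2$ is at most the sum of the $\chi^2$ divergences of the factors. Sides of cubes are rounded to reciprocals of integers.

Fix a $C^\infty$ function $\phi:\mathbb R^m\to[0,1]$ that equals 1 on $[-\frac14,\frac14]^m$ and is supported in $(-\frac12,\frac12)^m$. Put $\phi_{v,h}(u)=\phi((u-v)/h)$. Fix $K$ so large that $g_0$ stays in $\mathcal G$ under every uniformly small perturbation with Lipschitz constant at most $3\|\nabla\phi\|_\infty/K$.

### A.2: Lower Bounds from Protrusions

*Unobserved protrusions.* For small $t$, there is a set $V\subset\mathcal U$ of at most $Ct^{-r/2}$ points, at mutual distance at least $c\sqrt t$, with the following property. Every $u$ in a fixed set $\mathcal U_0$ of positive volume is a convex combination $\sum_{v\in V}\omega_vv$ with $\sum_v\omega_vg_0(v)\le g_0(u)+t/2$.

For forms (a) and (b), take a grid with mesh $c\sqrt t$ in the first $r$ coordinates and values $\{1,2\}$ in the others, and interpolate multilinearly. For form (c), take a grid with mesh $c\sqrt t$ on $\mathcal F=\{1\}\times[1,\frac43]^{m-1}$, together with its dilation by $\frac32$. Homogeneity then gives the property on $\mathcal U_0=\{av\mid v\in\mathcal F,\ 1\le a\le\frac32\}$.

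Put $g=g_0-t\sum_{v\in V}\phi_{v,Kt}$. The summands have disjoint supports, so $g\in\mathcal G$. Moreover, $\check g\le g_0-t/2$ on $\mathcal U_0$, while $\int(g_0-g)\le Ct^{d-r/2}=o(t)$. Hence $\|g-\check g\|_1\ge ct$. Samples of size $n$ from the uniform distributions on $\mathcal D_{g_0}$ and $\mathcal D_g$ are within $Cnt^{d-r/2}$ in total variation. Taking $t=cn^{-2/(2d-r)}$ with $c$ small gives
$$
\epsilon_n(r,s)\ge cn^{-2/(2d-r)}, \tag{A.3}
$$
and proves the last sentence of Theorem 3.1.

*Observed protrusions.* Let $r=d-1$. Divide $\mathcal U$ into $N=h^{-m}$ cubes $Q$ of side $h$ with centers $u_Q$. Put $t=ch^2$, with $c$ so small that subtracting any subset of the bulges $t\phi_{u_Q,h}$ from $g_0$ leaves it in $\mathcal G_{d-1}$. Choose $h\asymp(\log n/n)^{1/(d+1)}$ so that $\lambda:=2nf_0t\int\phi_{u_Q,h}\le\frac12\log N$.

Under $\Pi_0$, subtract each bulge independently with probability $\frac12$. Under $\Pi_1$, do the same, and in every remaining cube subtract a spike $t\phi_{v,Kt}$, with $v$ uniform on the concentric cube of side $h/4$. In both cases take $\tilde f=f_0\mathbf 1_{\mathcal D_g}$.

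In a cube with a spike, for $\|u-v\|\le c\sqrt t$,
$$
\check g(u)\le\tfrac12\{g_0(v)-t+g_0(2u-v)\}\le g_0(u)-t/4.
$$
Also $g=g_0$ on that cube outside a set of volume $O(t^m)$. At least $N/3$ cubes have spikes with probability tending to one, and then $\|g-\check g\|_1\ge ct$.

The process on $\mathcal D_{g_0}$ has the same law under both mixtures and is independent of the rest. Each spike lies within the region that its cube's bulge would add. On that region the two laws are $\frac12\mathsf P+\frac12\delta_\emptyset$ and $\frac12\mathsf P+\frac12\mathsf S$. Here $\mathsf P$ is Poisson with mean count $\lambda$, and $\mathsf S$ is the law of the points in the spike, whose mean count is $\lambda'\le Cnt^d\le C\lambda/N$.

Replace every configuration of $\mathsf S$ with two or more points by the empty one. Over all cubes, this changes $M_1$ by at most $N\lambda'^2\to0$ in total variation. The one-point density of $\mathsf S$ is at most $Cn(t/h)^m\le Cn/N$ and has integral at most $\lambda'$. That of $\mathsf P$ is $2nf_0e^{-\lambda}$. So each cube contributes $\chi^2\le\lambda'^2+Ce^\lambda\lambda'/N$, and the total is $O(\lambda^2N^{-1/2})\to0$. Lemma A.1 gives
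$$
\epsilon_n(d-1,s)\ge c(\log n/n)^{2/(d+1)}. \tag{A.4}
$$

### A.3: Lower Bounds from Dents

For $s>0$, let $\mathcal H(\omega)$ be the set of real functions $\psi$ on $[0,1]$ with $\psi(0)=0$ and $|\psi(\eta)-\psi(\eta')|\le\omega|\eta-\eta'|^s$.

**Lemma A.2.** *Let $js<1$. For every $\omega\in(0,1]$ there is a discrete signed measure $\sigma$ on $\mathcal H(\omega)$, with total mass 1 and total variation at most $C_{j,s}\omega^{-j}$, such that*
$$
\int\prod_{l=1}^i\psi(\eta_l)\,\sigma(d\psi)=(-1)^i\min_{l\le i}\eta_l\qquad\text{for all } 1\le i\le j,\ \eta_l\in[0,1].
$$

*Proof.* Let $\chi$ be the 2-periodic function equal to 1 on $(0,1]$ and 0 on $(-1,0]$. For $v\in(0,1)$, $\mathbf 1\{\eta>v\}=\chi(\eta-v)-\chi(-v)$. The Fourier series of $\chi$ converges boundedly, so for $v\ne\eta$,
$$
\mathbf 1\{\eta>v\}=\sum_{k\ne0}c_ke^{-\mathrm i\pi kv}e_k(\eta),\qquad e_k(\eta)=e^{\mathrm i\pi k\eta}-1,\quad|c_k|\le1/|k|.
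$$
Multiplying $i$ such identities and integrating over $v$ gives
$$
\min_l\eta_l=\sum_{k_1,\ldots,k_i\ne0}I(k_1+\cdots+k_i)\prod_lc_{k_l}e_{k_l}(\eta_l),\qquad|I(k)|\le\frac2{1+|k|}.
$$
The Hölder constant of $e_k$ is at most $C|k|^s$. Choose $s'\in(s,1/i)$. The sequence $|k|^{s-1}$ lies in $\ell^{1/(1-s')}$, so by Young's inequality its $i$-fold convolution lies in $\ell^{1/(1-is')}$. The sequence $I$ lies in the dual space $\ell^{1/(is')}$. Hence
$$
\sum|I(k_1+\cdots+k_i)|\prod_l|k_l|^{s-1}<\infty.
$$

Splitting each $e_k$ into real and imaginary parts, $\min_l\eta_l$ is therefore a combination of products $\prod_l\psi_l(\eta_l)$, $\psi_l\in\mathcal H(1)$, with absolutely summable real coefficients. Since the minimum is symmetric, each product can be replaced by its symmetrization. This equals
$$
\frac{i^i}{i!}\,E\Big[\varepsilon_1\cdots\varepsilon_i\prod_l\psi_\varepsilon(\eta_l)\Big],\qquad\psi_\varepsilon=\frac1i\sum_l\varepsilon_l\psi_l\in\mathcal H(1),
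$$
where the $\varepsilon_l$ are independent random signs. So there is a finite discrete signed measure $\sigma_i$ on $\mathcal H(1)$ with $\int\prod_{l\le i}\psi(\eta_l)\,d\sigma_i=\min_l\eta_l$.

By inverting a Vandermonde matrix, choose $b_{il}$ with $\sum_{l=0}^jb_{il}(l/j)^{i'}=\mathbf 1\{i'=i\}$ for $0\le i'\le j$. Let $\sigma_{il}$ be the image of $\sigma_i$ under $\psi\mapsto\omega(l/j)\psi$. Then
$$
\sigma=\delta_0+\sum_{i=1}^j(-\omega)^{-i}\sum_{l=0}^jb_{il}\sigma_{il}
$$
has the stated properties. ∎

*The construction.* Divide $\mathcal U$ into $N=(Kt)^{-m}$ cubes $Q$ of side $Kt$, and put $\lambda=nt^d$. On $\mathcal D_{g_0}$ define
$$
\eta_Q(u,w)=\big(\phi_{u_Q,Kt/3}(u)-(w-g_0(u))/t\big)_+\in[0,1].
$$
These functions are $(C/t)$-Lipschitz and have disjoint supports of volume at most $Ct^d$. On $\mathcal D_{g_0}$ take $\tilde f=f_0\{1+\sum_Q\psi_Q(\eta_Q)\}$, where the profiles $\psi_Q\ge-1$ are iid, uniformly bounded and zero at zero. Then $\int\tilde f=1+O(t)$.

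The profile $-\mathbf 1_{(v,1]}$ is a *dent*. It raises the frontier by $t(\phi_{u_Q,Kt/3}-v)_+$, and the resulting $g$ lies in $\mathcal G$. Call the dent *deep* if $v\le\frac12$. Let $b$ be the vector of length $Kt/3$ along the first axis. If $Q$ has a deep dent and $u$ lies in the concentric cube of side $Kt/6$, then $u\pm b\in Q$ and
$$
2g(u)-g(u+b)-g(u-b)\ge t-O(t^2).
$$
The left-hand side is nonpositive for a convex function. Integrating over $u$ gives $\int_Q|g-k|\ge ct^d$ for every convex $k$. So if deep dents have probability at least $\varrho/2$ and $N\varrho\to\infty$, then with probability tending to one,
$$
\|g-\check g\|_1\ge\Delta^\circ\ge c\varrho t. \tag{A.5}
$$

Let $\mu_0,\mu_1$ be positive measures on profiles, with equal masses of at most $\frac12$, such that $\mu_0$ charges no dents. Suppose that $\mu=\mu_1-\mu_0$ satisfies $\int\prod_{l\le i}\psi(\eta_l)\,d\mu=0$ for all $i\le j$ and all $\eta_l$. Under $\Pi_0$ and $\Pi_1$, draw the profiles from $\mu_0$ and $\mu_1$ respectively, with the remaining mass at $\psi=0$. Under $\Pi_0$ the frontier is $g_0$.

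For one cube, let $\ell_\psi$ be the likelihood ratio of the process with profile $\psi$ to that with profile 0. Under the latter, $E\ell_\psi\ell_{\psi'}=\exp\{2nf_0\int\psi(\eta_Q)\psi'(\eta_Q)\}$. The null mixture has likelihood ratio at least $\frac12$. Expanding the exponential, the terms of order at most $j$ cancel, and so
$$
\chi^2\le2E\Big(\int\ell_\psi\,d\mu\Big)^2\le2\sum_{i>j}\frac{(C\lambda)^i}{i!}\Big(\int\|\psi\|_\infty^i\,d|\mu|\Big)^2. \tag{A.6}
$$

*The case $0<s\le s_*$.* Choose $j$ with $\gamma_j(s)=\gamma(s)$. By (A.2), $js<1$ and $2js<d-1$. Put $\omega=ct^s$, with $c$ so small that profiles in $\mathcal H(\omega)$ give $\tilde f$ a Hölder constant of at most $B/2$ on $\mathcal D_g$. The normalized density then satisfies Assumption 2.2 for small $t$.

Let $\sigma=\sigma_+-\sigma_-$ be the measure in Lemma A.2. Let $\mathsf D$ be the law of the dent with $v$ uniform on $[0,1]$, so that $\int\prod_{l\le i}\psi(\eta_l)\,d\mathsf D=(-1)^i\min_l\eta_l$. For $\varrho=c\omega^j$ with $c$ small, the measures $\mu_0=\varrho\sigma_+$ and $\mu_1=\varrho(\mathsf D+\sigma_-)$ meet the requirements above. Moreover, $\int\|\psi\|^i_\infty d|\mu|\le C\varrho$ for $i>j$.

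Take $t=cn^{-(j+1)/(1+j(d+2s))}$. Then $\lambda\to0$ because $2js<d-1$, and $N\varrho\to\infty$ because $js<1$. By (A.6),
$$
N\chi^2\le CN\varrho^2\lambda^{j+1}\le Cn^{j+1}t^{1+j(d+2s)},
$$
which is as small as desired if the constant in $t$ is small. Since $\varrho t\asymp n^{-\gamma(s)}$, (A.5) and Lemma A.1 give
$$
\epsilon_n(r,s)\ge cn^{-\gamma(s)}. \tag{A.7}
$$

*The case $s=0$.* Fix $f_-<a_-<a_+<f_+$, and define $R_a$ like $R$ with $a_\pm$ in place of $f_\pm$. Identify a number $a$ with the profile $(a/f_0-1)\mathbf 1_{(0,1]}$, so that $a=0$ is a deep dent.

Let $a_0,\ldots,a_j$ be the extremal points of the Chebyshev polynomial of degree $j$ on $[a_-,a_+]$. Lagrange interpolation gives $F(0)=\sum_lc_lF(a_l)$ for all polynomials $F$ of degree at most $j$, with $c_l$ alternating in sign. Taking $F$ to be that Chebyshev polynomial gives $\sum_l|c_l|=(R_a^j+R_a^{-j})/2\le R_a^j$. Put $\varrho=R_a^{-j}/2$, and let $\mu_1,\mu_0$ be the positive and negative parts of $\varrho(\delta_{a=0}-\sum_lc_l\delta_{a=a_l})$. By (A.6), $\chi^2\le(C\lambda)^{j+1}$ for small $\lambda$, with $C$ independent of $j$.

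Write $\ell=\sqrt{\log n}$, fix $\delta>0$, and take
$$
t\sim n^{-1/d}e^{-\nu\ell/2},\qquad j=\lceil2(1+\delta)m\ell/(d^2\nu)\rceil.
$$
Then $\log(N\chi^2)\le-\delta m\ell^2/d+O(\ell)\to-\infty$ and $N\varrho\to\infty$. Since $\nu^2=4m\log R/d^2$, (A.5) and Lemma A.1 give
$$
\epsilon_n(r,0)\ge cn^{-1/d}\exp\Big\{-\frac{\nu\ell}2\Big(1+(1+\delta)\frac{\log R_a}{\log R}\Big)\Big\}.
$$
Letting $\delta\to0$ and $a_\pm\to f_\pm$ proves the lower bound in (3.1). By (A.5), this bound and (A.7) also hold for $\Delta^\circ$.

### A.4: Analysis of the Tests

**Lemma A.3.** *If $g\in\mathcal G_r$ and the constants in step [1] are large enough, then $\|k-g\|_\infty\le\tau$ with probability at least $1-\alpha/4$ for large $n$.*

*Proof.* Let $r\ge1$. Except with probability $h^{-m}\exp(-nf_-h^{d+1})\to0$, every cube has an observation with $W\le g(U)+h^2$. The net element nearest to $g$ then meets the conditions of step [1]. For the selected $k$, each cube contains a point where $k-g\le2h^2$ and a point where $k-g\ge-2h^2$. By continuity it contains a point where $|k-g|\le2h^2$.

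On any block of $3^m$ cubes, (2.2) shows that $k-g$ is within $Ch^2$ of an affine function. That function is $O(h^2)$ at one point of each cube. Comparing the two opposite corner cubes selected by the signs of its gradient shows that the gradient is $O(h)$. Hence $|k-g|\le Ch^2$ on the block.

Now let $r=0$, so that $k\ge g$. The argument uses caps, in the spirit of Bárány and Larman (1988). For $\|a\|\le L$ and $t\le1$, put
$$
G_a(u)=g(u)-a'u-\min_v\{g(v)-a'v\},\qquad\mathcal C_a(t)=\{0\le w-g(u)<t-G_a(u)\}.
$$
If $\|k-g\|_\infty>t$, a supporting plane of $k$ shows that some cap $\mathcal C_a(t)$ contains no observation. Let $l\ge0$ be the least integer with $\operatorname{diam}\{G_a<t\}\le2^lt$. The cap is convex and contains a ball of radius $ct$, so its volume is at least $c2^lt^d$.

Choose $b$ within $2^{-l}/16$ of $a$ from a fixed net of at most $C2^{lm}$ slopes. The linear function $(b-a)'u$ varies by at most $t/16$ on $\{G_a<t\}$. By convexity along segments from a minimizer of $G_a$, we have $G_b\ge15t/16$ outside this set, and hence $|G_b-G_a|\le t/8$ on it. Thus
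$$
\mathcal C_a(t/8)\subset\mathcal C_b(t/4)\subset\mathcal C_a(t).
$$
By homothety, $|\mathcal C_a(t/8)|\ge8^{-d}|\mathcal C_a(t)|$. So one of at most $C2^{lm}$ nonrandom caps of volume at least $c2^lt^d$ is empty. Therefore
$$
P(\|k-g\|_\infty>t)\le\sum_{l\ge0}C2^{lm}\exp(-c2^lnt^d),
$$
which is at most $\alpha/4$ for $t=\tau$. ∎

**Lemma A.4.** *Let $k\le H$ differ from a member of $\mathcal G_r$ by a constant. If $g\in\mathcal G$ and $\int(k-g)_+\le V$, where $V>0$, then $\int(k-\check g)_+\le CV^{2/(2d-r)}$.*

*Proof.* Put $e=k-g$. If $e(v)>t>0$, then $e>t/2$ within distance $t/(4L)$ of $v$. Hence a maximal $t/(2L)$-separated subset $\mathcal V_t$ of $\{e>t\}$ has at most $CVt^{-d}$ points. In particular $\max e\le CV^{1/d}$. Since $k-\max e$ is a convex minorant of $g$, this settles $r=0$.

For $r\ge1$, put $M(u)=\max_v\{e(v)-D_k(v,u)\}$. The tangent plane of $k$ at $u$, lowered by $M(u)$, lies below $g$. Hence $k-\check g\le M$.

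Let $t_0=V^{2/(2d-r)}$. If $M(u)>t_0$, the maximizing $v$ has $t<e(v)\le2t$ for some $t=2^lt_0$ with $l\ge0$. Then $M(u)\le2t$ and $D_k(v,u)\le2t$. As $D_k(\cdot,u)$ is $2L$-Lipschitz, $D_k(v',u)\le3t$ for some $v'\in\mathcal V_t$. By (2.2), such $u$ have total volume at most $CVt^{r/2-d}$. Since $1+r/2-d<0$,
$$
\int(k-\check g)_+\le t_0+CV\sum_{l\ge0}(2^lt_0)^{1+r/2-d}\le Ct_0. \qquad∎
$$

**Lemma A.5.** *Let $\bar k:\mathcal U\to[1,H-\frac12]$ be a fixed $L$-Lipschitz function, and let $e=g-\bar k$. For $s>0$ put $\zeta_n=n^{-2/(d+1)}+n^{-\gamma(s)}$. For $s=0$, fix $\delta>0$ and put $\zeta_n=n^{-1/d}\exp\{-(\nu-2\delta)\sqrt{\log n}\}$. With suitable $t_-$ and degrees, and for large $n$, step [3] rejects with probability at most $\alpha/4$ if $e\le0$, and with probability at least $1-\alpha/4$ if $\int e_+\ge C\zeta_n$.*

*Proof.* The oscillation of $e$ on a cube at scale $t$ is at most $t$. If $e>2t_+$ somewhere, some $A_Q$ at scale $t_+$ misses $\mathcal D_g$, and the test rejects. If $e\le0$, an empty $A_Q$ occurs at that scale with probability at most $Ct_+^{-m}\exp(-cnt_+^d)\to0$. It remains to study $S$ when $e\le2t_+$.

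*Mean.* Three facts hold for $F_t=F_t(a_Q,a'_Q)$.

(i) If $e\le0$, both sets lie in $\mathcal D_g$, so $F_t\le\beta_t$.

(ii) In all cases $F_t\ge-\beta_t$. For $s>0$, this is because an upward shift by $5t$ maps $A_Q\cap\mathcal D_g$ into $\mathcal D_g$, so that $a_Q'-a_Q\ge-B(5t)^s$. For $s=0$, it is because $0\le a_Q\le f_+$ and $T_j\ge-1$ on $[-1,\infty)$.

(iii) If $2t<e(u)\le4t$ for some $u\in Q$, then $a_Q=0$ and $a_Q'\ge f_-$, so $F_t\ge1$.

Hence $ES\le E_n$ if $e\le0$. In general, $ES_t\ge|\{2t<e\le4t\}|-\beta_t$, and so
$$
ES\ge\tfrac14\Big(\int e_+-2t_-\Big)-E_n.
$$

*Variance.* If $Z$ is Poisson with mean $\lambda a$, the estimate $Z(Z-1)\cdots(Z-i+1)/\lambda^i$ of $a^i$ has second moment
$$
\sum_{l=0}^i\binom il^2l!\,a^{2i-l}\lambda^{-l}\le(a^2+ia/\lambda)^i.
$$
The absolute values of the coefficients of $F_t$ sum to at most $C^j$, and the counts at one scale are independent. So the standard deviation of $S_t$ is at most $\sigma_t$, and that of $S$ is at most $E_n$. By Chebyshev's inequality, it suffices to arrange that $t_-+E_n\le C\zeta_n$.

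*Degrees for $s>0$.* Take $t_-\asymp n^{-2/(d+1)}$ and $J=\lceil1/s\rceil$. When $nt^d>1$, use $j=J$. These scales contribute $O(t_+^2+t_+^{(d+1)/2})=o(t_-)$ to $E_n$.

When $nt^d\le1$ and $j\le J$, we have $t\beta_t\le Cx_j$ and $t\sigma_t\le Cy_j$, where
$$
x_j=t^{1+js},\qquad y_j=t^{(d+1)/2}(nt^d)^{-j/2}.
$$
Let $j$ be the least index in $\{1,\ldots,J-1\}$ with $x_j\le y_{j+1}$, or $J$ if there is none. Then either $x_j=\min(x_j,y_{j+1})$ or $x_j\le t^2$. Likewise, either $y_j=\min(x_{j-1},y_j)$ with $j\ge2$, or $y_j=y_1=(t/n)^{1/2}$. The terms $t^2$ and $(t/n)^{1/2}$ sum to $o(t_-)$.

For each $i\ge1$, $x_i$ is an increasing power of $t$, $y_{i+1}$ is a decreasing power, and they cross at the value $n^{-\gamma_i(s)}$. The sum of $\min(x_i,y_{i+1})$ over dyadic scales is therefore $O(n^{-\gamma_i(s)})$. Summing over $i<J$ gives $E_n\le C\zeta_n$.

*Degrees for $s=0$.* Put $\ell=\sqrt{\log n}$ and take $t_-\asymp n^{-1/d}e^{-\nu\ell}$. There are $O(\ell)$ scales $t=n^{-1/d}e^{-b\ell}$, with $-o(1)\le b\le\nu+o(1)$. Use $j=\lfloor m\ell/\{d^2(b_++\delta)\}\rfloor$. Then
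$$
\log\sigma_t\le-\frac{m\ell^2}{2d}\cdot\frac{\delta}{b_++\delta}+O(\ell\log\ell),
$$
so the terms $t\sigma_t$ are negligible. Also
$$
t\beta_t\le Cn^{-1/d}\exp\Big\{-\ell\Big(b+\frac{\nu^2}{4(b_++\delta)}\Big)\Big\}\le n^{-1/d}e^{-(\nu-\delta-o(1))\ell},
$$
because $x+\nu^2/(4x)\ge\nu$ for $x>0$. Hence $t_-+E_n\le\zeta_n$ for large $n$. ∎

### A.5: Proofs of Theorems 3.1–3.3 and Corollary 3.1

*Theorems 3.1 and 3.2.* The lower bounds are (A.3), (A.4), (A.7) and the case $s=0$ in Section A.3. These suffice, since the second term of $\rho_n$ is dominated by the first when $r\le d-2$, and the third is dominated by the second when $s\ge s_*$.

For the upper bounds, first let $g\in\mathcal G_r$. On the event of Lemma A.3, $k-\tau\le g\le k+\tau$. Step [2] then cannot reject, and step [3] rejects with conditional probability at most $\alpha/4$. The size is at most $\alpha$ for large $n$.

Now let $g\in\mathcal G$ be arbitrary, and condition on $k\in\mathcal G_r$. Put $V=\log(4/\alpha)/(nf_-)$. If $\int(k-\tau-g)_+>V$, step [2] rejects with probability at least $1-\alpha/4$. If $\int(g-k-\tau)_+\ge C\zeta_n$, step [3] does so. If neither holds, Lemma A.4 gives
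$$
\|g-\check g\|_1\le\int(g-k-\tau)_++2\tau+\int(k-\tau-\check g)_+\le C\big(\zeta_n+\tau+n^{-2/(2d-r)}\big).
$$
By (2.1), the test has power at least $1-\alpha$ whenever $\Delta$ exceeds a constant times the right-hand side. For $s>0$ this is $O(\rho_n(r,s))$. For $s=0$ it is $O(n^{-1/d})$ when $r=0$, and letting $\delta\to0$ gives (3.1) when $r\ge1$. ∎

*Theorem 3.3.* The lower bounds were proved in Section A.3. For the upper bounds, use the pilot $k$ for $r=0$, omit step [2], and apply step [3] with $\bar k=k$. Under the null $g\le k$, so Lemma A.5 controls the size.

Bronshtein (1976) proved that uniformly bounded, uniformly Lipschitz convex functions on an $m$-dimensional cube have a supremum-norm $\varepsilon$-net with at most $\exp(C\varepsilon^{-m/2})$ elements. Take $\varepsilon=n^{-2/(d+1)}$, and let $k'$ be the net element nearest to $k$. The region $\{g\le w<k'-\varepsilon\}$ contains no observation. By a union bound, its volume is at most $C\varepsilon^{-m/2}/n=C\varepsilon$ with probability tending to one, uniformly over $\mathcal P_s$. Then $\int(k-g)_+\le C\varepsilon$, so $\int(g-k)_+\ge\Delta^\circ-C\varepsilon$. Lemma A.5 completes the proof, since $\gamma(s)\le2/(d+1)$ for $0<s\le s_*$. ∎

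*Corollary 3.1.* Run the test for each nonempty $\mathcal G_r$ with $\alpha/d$ in place of $\alpha$. Let $\overline\Delta_n$ be the smallest of the separations $C\rho_n(r,s)$ among the tests that do not reject, or 1 if all reject. If $\Delta>\overline\Delta_n$, one of the tests has failed to reject an alternative beyond its separation, which has probability at most $\alpha$. The second property follows from the size of the $r$th test.

Conversely, suppose a statistic had both properties with a small constant $c$. Rejecting when $\overline\Delta_n>c\rho_n(r,s)$ would give $\epsilon_n(r,s)\le2c\rho_n(r,s)$, contrary to Theorem 3.2. ∎
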